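# The exact error floor of ResNet-like Langevin samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miranda, Schütte, Sommer and Eigel sample from a smooth, strongly log-concave measure on $\mathbb R^d$ with a residual network that adds Gaussian noise of variance $2h$ after each block. Their Wasserstein-2 bound contains a term of order $\sqrt{hd}$. We determine how small this term can be made when the blocks are arbitrary. For $m$-strongly convex potentials with $M$-Lipschitz gradient and $h\le 1/(4M)$, the optimal worst-case error is, up to universal constants,
$$(M-m)\sqrt d\,\left(\frac{h}{\log\frac{1}{(M-m)h}}\right)^{3/2}.$$
The lower bound holds for every depth, width and activation function. The upper bound rests on a dimension-free deconvolution theorem. It is attained by networks made of polynomially many copies of a drift approximation. For drifts with Lipschitz constant $O(M)$, the logarithmic gain disappears. In high dimension, the exponent $3/2$ cannot be improved even for uniformly analytic potentials. We also find the exact floor in relative entropy.

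**2020 Mathematics Subject Classification.** 65C05, 65C30, 68T07, 41A25, 49Q22.

## 1 Introduction and scope

A step of Langevin Monte Carlo (LMC) is a residual layer followed by Gaussian noise. Miranda, Schütte, Sommer and Eigel [13] use this observation to build neural samplers for a target $\mu\propto e^{-V}$. Their *ResNet-like network* $\Psi=(\psi_1,\dots,\psi_K)$ computes
$$Y_k=Y_{k-1}+\psi_k(Y_{k-1})+\xi_k,\qquad Y_0\sim\mu_0,\quad \xi_k\sim\mathcal N(0,2hI_d),\tag{1.1}$$
from independent inputs $Y_0,\xi_1,\dots,\xi_K$. Let $\mu^\Psi$ be the law of $Y_K$. When $\psi_k/h$ approximates $-\nabla V$ to accuracy $\varepsilon$ in a suitable sense, their main theorem gives
$$\mathcal W_2(\mu,\mu^\Psi)\le(1-mh)^K\mathcal W_2(\mu,\mu_0)+\frac{7\sqrt2}{6}\frac Mm\sqrt{hd}+\frac\varepsilon m.\tag{1.2}$$
Depth removes the first term, and larger blocks remove the third. The middle term is inherited from LMC. A trained block, however, need not imitate the gradient: it may also compensate for the discretization. We determine how much of the middle term is forced by the architecture.

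### 1.1 Related work

**Bias of Langevin discretizations.** The middle term of (1.2) comes from [7]. For the exact gradient, Pedrotti and Whalley [15] improved the bias to $6h\sqrt{\kappa Md}$, where $\kappa=M/m$. This is sharp for LMC in $h$ and $d$.

The closest work is that of Chen, Chewi, Lu and Zhang [5]. They bound the bias of Heun's method by $C\kappa M\sqrt d\,h^{3/2}$, and use oscillatory targets to show that the exponents are sharp for that method. Heun's method feeds the current noise into the gradient, so it is not of the form (1.1). Their lower bounds concern particular schemes, whereas ours hold for all blocks in (1.1).

For smooth potentials on a torus of fixed dimension, modified drifts give any weak order for the invariant measure [1].

**Gaussian mixtures.** Densities of Hölder smoothness two can be approximated by Gaussian mixtures of variance $2h$ with relative entropy $O(h^2)$ [12, 17]. These results need tail conditions, and their constants depend on the density and the dimension. For the present class we obtain the exact dependence on $d$ and gain a factor $\log^2(1/h)$. Logarithms of the same origin, and lower bounds by high-frequency perturbations, are classical in statistical deconvolution [4, 8].

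### 1.2 Methodology

We use the potentials of [13], translated so that the minimizer is the origin.

**Assumption 1.1.** Let $0<m<M$. The potential $V$ is $m$-strongly convex, $\nabla V$ is $M$-Lipschitz, and $\nabla V(0)=0$. We write $V\in\mathcal V$.

Only our bounds on network size need the following hypothesis, also taken from [13].

**Assumption 1.2.** A ReLU network $\phi$ with $N$ nonzero parameters and $L$ layers satisfies $|\phi(x)+\nabla V(x)|\le\varepsilon_0(1+|x|)$ for all $x$.

Every output law of (1.1) is a Gaussian mixture, so it carries almost no high-frequency oscillation. A target in $\mathcal V$ can oscillate, and this gives the lower bounds.

For the upper bound we must undo a Gaussian convolution while keeping a probability measure and losing no factor of $d$. We move the mass of $\mu$ along a vector field and then add the noise. The resulting error has a linear part, which is an explicit function of the Langevin generator, and a quadratic remainder. A polynomial filter cancels the linear part up to eigenvalues of order $h^{-1}\log(1/h)$.

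The use of reversibility, correctors and spectral calculus is shared with [5, 15]. The principle that centered perturbations act only at second order is used in [5, 14]. We give a short proof of the version needed here. The filter is a maximally flat polynomial [9]. As in [10], we turn averages into networks by freezing a Monte Carlo sample.

### 1.3 Contribution

- We find the optimal worst-case error of (1.1) in $\mathcal W_2$ and in relative entropy, up to universal constants (Theorems 3.2 and 4.4).
- For drifts with Lipschitz constant $O(M)$ and fixed $\kappa>1$, the optimal order is exactly $M\sqrt d\,h^{3/2}$ (Theorems 3.3 and 5.2).
- In high dimension, uniform bounds on all derivatives of $V$ do not improve the exponent $3/2$ (Theorem 3.4).
- For blocks of the same magnitude as an LMC step, the depth needed for accuracy $\varepsilon$ is $(d/\varepsilon^2)^{1/3}$ up to logarithms (Corollary 5.4). The bound (1.2) gives $d/\varepsilon^2$, and [15] gives $(d/\varepsilon^2)^{1/2}$.

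### 1.4 Main result

Throughout, $0<h\le1/(4M)$ and
$$\beta=M-m,\qquad \ell=\log\frac1{\beta h}>1,\qquad \mathcal E_h=\beta\sqrt d\,\Big(\frac h\ell\Big)^{3/2}.$$

**Theorem 1.3 (Error floor).** *There are universal constants $c,C>0$ such that the following holds in every dimension.*

1. *There is $V\in\mathcal V$ such that $\mathcal W_2(\mu,\mu^\Psi)\ge c\,\mathcal E_h$ for every $\mu_0$, every $K\ge1$ and all Borel blocks.*
2. *For every $V\in\mathcal V$ there is a Borel block $\psi$ such that the chain (1.1) with all $\psi_k=\psi$ has an invariant law $\pi$ with $\mathcal W_2(\mu,\pi)\le C\mathcal E_h$. The chain converges geometrically to $\pi$ from every nondegenerate Gaussian $\mu_0$.*
3. *Under Assumption 1.2, ReLU networks attain the error $C\mathcal E_h$, up to a term that decays geometrically in $K$ and a term proportional to $\varepsilon_0$. The number of copies of $\phi$ in each block is polynomial in $\kappa$ and $1/(\beta h)$, and independent of $d$.*

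The floor depends on $M-m$ and not on the condition number. It tends to zero as $M\downarrow m$, when the target becomes Gaussian. The targets in part 1 are product measures with easily approximated drifts, so the obstruction is caused by the noise alone.

### 1.5 Structure of the paper

Section 2 collects notation and standard facts. Sections 3, 4 and 5 establish the three parts of Theorem 1.3 and their refinements. Section 6 discusses what remains open. All proofs are in Appendix A.

## 2 Definitions and notation

### 2.1 Measures and networks

The letters $c,C$ denote positive universal constants that may change from line to line. We write $\|\cdot\|_2$ for the $L^2$ norm of a random vector and $\|\cdot\|_\mu$ for the norm of $L^2(\mu;\mathbb R^d)$. The standard Gaussian measure is $\gamma$. Set
$$\Gamma_h=\mathcal N(0,2hI_d),\qquad \mathcal G_h=\{\nu*\Gamma_h:\ \nu\text{ a probability measure}\}.$$
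Then $\mu^\Psi\in\mathcal G_h$, and $\mathcal G_{h'}\subset\mathcal G_h$ for $h'\ge h$. Blocks are arbitrary Borel maps unless stated otherwise. A network is *tied* if all its blocks are equal.

A measure $\nu$ satisfies $\mathrm{LSI}(v)$ if $\mathrm{Ent}_\nu(f^2)\le2v\int|\nabla f|^2d\nu$ for all smooth $f$. We use the following facts [3].

- The target $\mu$ satisfies $\mathrm{LSI}(1/m)$.
- A Lipschitz image multiplies $v$ by at most the squared Lipschitz constant, and the constants add under convolution.
- $\mathrm{LSI}(v)$ implies Talagrand's inequality $\mathcal W_2^2(\rho,\nu)\le2v\,\mathrm{KL}(\rho|\nu)$.

By [6, 11], $\mathrm{LSI}(v)$ also implies
$$\mathrm{KL}(\rho*\Gamma_h\,|\,\nu*\Gamma_h)\le\frac v{v+2h}\,\mathrm{KL}(\rho|\nu).\tag{2.1}$$

### 2.2 The Langevin semigroup

Let $X^x_r$ solve $dX_r=-\nabla V(X_r)dr+\sqrt2\,dB_r$ with $X_0=x$. Since $\nabla V$ is monotone, $x\mapsto X_r^x$ is $1$-Lipschitz. For the same reason, adding $\int_0^\cdot v$ to $B$ moves $X_r^x$ by at most $\sqrt{2r}\,\|v\|_{L^2}$.

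If $X_0\sim\mu$, the process is reversible with Dirichlet form $\int|\nabla f|^2d\mu$, and
$$\|X_r-X_0\|_2^2\le2rd,\qquad \|X_0\|_2^2\le d/m.\tag{2.2}$$
The first bound follows from the spectral theorem, and the second from $\mathbb E\langle X_0,\nabla V(X_0)\rangle=d$.

Put $g=\nabla V-m\,\mathrm{id}$. This field is monotone and $\beta$-Lipschitz, and $g(0)=0$. Define
$$S_ru(x)=e^{-mr}\,\mathbb E\,u(X_r^x).$$
The operators $S_r$ do not increase Lipschitz constants. On $L^2(\mu;\mathbb R^d)$ they have the form $e^{-r\mathcal A}$, where $\mathcal A\ge m$ is self-adjoint. Since
$$\|\mathcal A^{1/2}g\|_\mu^2=\int\big(\|\nabla g\|_F^2+m|g|^2\big)d\mu\le2\beta^2d,$$
every Borel function $f$ satisfies
$$\|f(\mathcal A)g\|_\mu\le\beta\sqrt{2d}\;\sup_{\lambda>0}\frac{|f(\lambda)|}{\sqrt\lambda}.\tag{2.3}$$
Finally, define $T$ and $\theta$ by $\theta=e^{-mT}=\sqrt{1-2mh}$. Then $h\le T\le2h$.

## 3 Lower bounds

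The first lemma shows that a perturbation of the Gaussian potential serves as its own test function.

**Lemma 3.1.** *Let $F$ be a trigonometric polynomial with $\|\nabla^2F\|_{\rm op}\le1/3$ everywhere, and let $d\mu\propto e^{-F}d\gamma$. Put $G=\|\nabla F\|_\gamma$. Suppose that $\int\|\nabla^2F\|_F^2\,d\gamma\le72\lambda G^2$ for some $\lambda\ge1$. Set $\tau=1/(146\lambda)$ and $\Delta=\tau G^2/4$.*

*If $\int F\,d\gamma\le\Delta/2$, then $\int F\,d\mu\le-3\Delta/2$. In that case every $\rho$ with $\int F\,d\rho\ge-\Delta/2$ satisfies $\mathcal W_2(\mu,\rho)\ge\tau G/8$.*

**Theorem 3.2 (Arbitrary blocks).** *There is $V\in\mathcal V$ such that every $\rho\in\mathcal G_h$ satisfies*
$$\mathcal W_2(\mu,\rho)\ge c\,\mathcal E_h,\qquad \mathrm{KL}(\mu|\rho)\ge c\,d\Big(\frac{\beta h}\ell\Big)^2,\qquad \mathrm{TV}(\mu,\rho)\ge1-2e^{-cd(\beta h/\ell)^2}.$$

In this example, each coordinate of $\nabla V$ is an affine function plus a sinusoid of one variable. Piecewise linear interpolation therefore verifies Assumption 1.2 with $N$ polynomial in $d$ and $1/\varepsilon_0$.

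The next result shows that the logarithmic gain requires steep blocks.

**Theorem 3.3 (Lipschitz blocks).** *Let $\beta\le\Lambda\le1/h$. There is $V\in\mathcal V$ such that every network with $K\ge\ell$ whose last $\lceil\ell\rceil$ blocks are $\Lambda h$-Lipschitz satisfies, for every $\mu_0$,*
$$\mathcal W_2(\mu,\mu^\Psi)\ge c\beta\sqrt d\,\Big(\frac h{\log(e\Lambda/\beta)}\Big)^{3/2}.$$

The potentials in these two theorems have large third derivatives. In high dimension this can be avoided by spreading the oscillation over many directions.

**Theorem 3.4 (Analytic potentials).** *Let $d\ge C\ell/(Mh)$. There is an analytic $V\in\mathcal V$ with*
$$\sup_{x\in\mathbb R^d,\ |v|=1}|\partial_v^jV(x)|\le\beta\,(jM)^{(j-2)/2}\qquad\text{for all }j\ge3,$$
*such that $\mathcal W_2(\mu,\rho)\ge c\beta\sqrt d\,h^{3/2}/\ell^2$ for every $\rho\in\mathcal G_h$.*

These derivative bounds depend on neither $h$ nor $d$. Thus no modified drift has bias $O(\sqrt d\,h^p)$ with $p>3/2$ uniformly over this class.

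## 4 Dimension-free deconvolution

In Sections 4 and 5, $V\in\mathcal V$ is arbitrary unless stated otherwise. We first replace a random displacement by its mean.

**Lemma 4.1 (Averaging).** *Let $X\sim\mu$, and let $Z$ be an independent standard Gaussian vector of any finite dimension. Suppose that $M\sigma^2\le1$ and that the $\mathbb R^d$-valued map $D$ satisfies*
$$|D(x,z)-D(x',z')|\le\delta\big(|x-x'|+\sigma|z-z'|\big).$$
*Then, with $e(x)=\mathbb E D(x,Z)$,*
$$\mathcal W_2\big(\mathrm{law}(X+D(X,Z)),\ (\mathrm{id}+e)_\sharp\mu\big)\le3\delta^2\sigma\sqrt d.$$

For a Lipschitz vector field $u$, define
$$\nu_u=\big(\theta(\mathrm{id}+u)\big)_\sharp\mu,\qquad e_u=S_Tu+\int_0^TS_rg\,dr.$$

**Proposition 4.2 (Linearization).** *Every Lipschitz field $u$ satisfies*
$$\mathcal W_2\big(\nu_u*\Gamma_h,\ (\mathrm{id}+e_u)_\sharp\mu\big)\le6\big(\mathrm{Lip}(u)+\beta T\big)^2\sqrt{hd}.$$

Making $e_u$ small amounts to inverting $S_T$, which increases $\mathrm{Lip}(u)$. Because the remainder is quadratic, we can afford an increase by a power of $1/(\beta h)$. This is the source of the logarithm. Set
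$$n=\lceil\ell/5\rceil,\qquad s=T/n,\qquad \chi(y)=\sum_{k=n}^{2n}\binom{2n}k y^k(1-y)^{2n-k}=y^n\sum_{j=0}^np_jy^j.$$
Note that $ch/\ell\le s\le Ch/\ell$.

**Proposition 4.3 (Deconvolution).** *For $0\le t\le2s$, let*
$$u=\sum_{j=0}^np_j\Big(\int_0^{js}S_rg\,dr-t\,S_{js}g\Big).\tag{4.1}$$
*Then $\mathrm{Lip}(u)\le64\sqrt{\beta h}$ and $\mathcal W_2\big(\nu_u*\Gamma_h,(\mathrm{id}-tg)_\sharp\mu\big)\le C\mathcal E_h$.*

The case $t=0$ approximates $\mu$ itself. A positive $t$ is used for relative entropy.

**Theorem 4.4 (The floor is attained).** *Let $m'=m/(1+64\sqrt{\beta h})^2$.*

1. *There is a Borel block whose tied chain has an invariant law $\pi$ with $\mathcal W_2(\mu,\pi)\le C\mathcal E_h$. For every $K$,*
$$\mathcal W_2(\pi,\mu^\Psi)\le(1-m'h)^K\sqrt{2\,\mathrm{KL}(\mu_0|\pi)/m'}.$$
*The right side is finite if $\mu_0$ has a bounded density and a finite second moment.*
2. *There is $\rho\in\mathcal G_h$ with $\mathrm{KL}(\mu|\rho)\le Cd(\beta h/\ell)^2$.*

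Pinsker's inequality and Theorem 3.2 now locate the threshold in total variation. For fixed $m<M$, the largest $h$ for which $\mathcal G_h$ approximates every target within $1/4$ is of order $(\log d)/\sqrt d$.

## 5 Realization by ReLU networks

The fields used above are time integrals of $S_rg$. They can be computed from a number of gradient evaluations that does not depend on $d$.

**Lemma 5.1.** *Let $Mt_0\le1$, $k\in L^1([0,t_0])$, $J\in\mathbb N$ and $w=\int_0^{t_0}k(r)S_rg\,dr$. There are $1$-Lipschitz maps $E_r^i$ with $\mathrm{Lip}(E^i_r-\mathrm{id})\le Mr$ such that*
$$\hat w=\frac1J\sum_{i=1}^J\int_0^{t_0}k(r)e^{-mr}\,g\circ E_r^i\,dr\qquad\text{satisfies}\qquad\|\hat w-w\|_\mu\le C\beta\|k\|_{L^1}\sqrt{t_0d/J}.$$
*Under Assumption 1.2 with $\varepsilon_0\le M$, there is also a ReLU network $\tilde w$ with $J^2$ copies of $\phi$ and $O(J^2(N+dL))$ parameters such that*
$$|\tilde w(x)-\hat w(x)|\le C\varepsilon_0\|k\|_{L^1}\big(1+|x|+\sqrt{d/m}\big).$$

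**Theorem 5.2 (Tied networks).** *Let $h\le m/(64M^2)$, and let Assumption 1.2 hold with $\varepsilon_0\le cm$. There is a ReLU block with $O((Mh)^{-4}(N+dL))$ parameters whose tied networks satisfy, for all $K$ and $\mu_0$,*
$$\mathcal W_2(\mu,\mu^\Psi)\le\Big(1-\frac{mh}4\Big)^K\mathcal W_2(\mu,\mu_0)+C\kappa^{3/2}\beta\sqrt d\,h^{3/2}+C\big(1+\sqrt{d/m}\big)\frac{\varepsilon_0}m.$$
*Without Assumption 1.2, a $4Mh$-Lipschitz block achieves this bound with $\varepsilon_0=0$.*

By Theorem 3.3 with $\Lambda=4M$, the middle term is optimal among such Lipschitz blocks for fixed $\kappa>1$. With three distinct blocks, we reach the floor.

**Theorem 5.3 (ReLU networks at the floor).** *Let Assumption 1.2 hold with $\varepsilon_0\le c\min\{m,\beta\}$. For every $K\ge2$ there is a ReLU network of the form (1.1) with*
$$\mathcal W_2(\mu,\mu^\Psi)\le C\Big(1-\frac{mh}{64\kappa\ell}\Big)^{K-1}\mathcal W_2(\mu,\mu_0)+C\mathcal E_h+C\big(1+\sqrt{d/m}\big)\frac{\varepsilon_0}{\min\{m,\beta\}}.$$
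*Each block has $O\big([(\kappa\ell/(Mh))^4+(\beta h)^{-2}](N+dL)\big)$ parameters.*

The floor also limits how few blocks suffice when $h$ is chosen freely. Call a network *$B$-tame* if $\|\psi_k(Y_{k-1})\|_2\le Bh\sqrt d$ for all $k$. This says that its blocks have the magnitude of an LMC step.

**Corollary 5.4 (Optimal depth).** *Fix $m<M$ and $B\ge B_0(m,M)$. Let $\mu_0=\mathcal N(x_0,I_d/m)$ with $|x_0|=3\sqrt{d/m}$. Let $K_*$ be the supremum over $V\in\mathcal V$ of the least depth of a $B$-tame network, with any step size, that has error at most $\varepsilon$. If $Q=d/\varepsilon^2$ is large enough, then*
$$\frac{Q^{1/3}}{\log Q}\ \lesssim\ K_*\ \lesssim\ Q^{1/3}\log Q,$$
*with constants depending only on $m$, $M$ and $B$.*

## 6 Conclusion

The term $\sqrt{hd}$ in (1.2) can be lowered to $\mathcal E_h$ and no further. The lower bound applies to any sampler whose last operation adds independent noise with law $\Gamma_h$.

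The upper bounds concern expressivity and do not claim efficiency in gradient queries. Two questions remain. The tied block in Theorem 4.4 is an abstract transport map, and we do not know whether it can be chosen Lipschitz with a dimension-free constant. For analytic potentials, a factor $\sqrt\ell$ separates Theorem 3.4 from the upper bound.

## Appendix A. Proofs of main results

### A.1 Lower bounds

**Proof of Lemma 3.1.** Let $\gamma'=(\mathrm{id}-\tau\nabla F)_\sharp\gamma$. Nonnegativity of $\mathrm{KL}(\mu|\gamma)$ and the Gibbs variational principle give
$$-\int F\,d\mu\ \ge\ \log\int e^{-F}d\gamma\ \ge\ -\int F\,d\gamma'-\mathrm{KL}(\gamma'|\gamma).$$
Taylor's formula gives $\int F\,d\gamma'\le\Delta/2-\tau G^2+\tau^2G^2/6$. By a change of variables and Gaussian integration by parts,
$$\mathrm{KL}(\gamma'|\gamma)=\frac{\tau^2G^2}2+\int\big[-\tau\operatorname{tr}\nabla^2F-\log\det(I-\tau\nabla^2F)\big]d\gamma\le\tau^2G^2\Big(\frac12+72\lambda\Big).$$
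Here we used $-z-\log(1-z)\le z^2$ for $|z|\le1/2$. Therefore
$$-\int F\,d\mu\ge\tau G^2-73\lambda\tau^2G^2-\Delta/2=3\Delta/2.$$

The Gaussian Talagrand and log-Sobolev inequalities give $\mathcal W_2(\mu,\gamma)\le\|\nabla F\|_\mu$. Also $\|\nabla F\|_\mu\le G+\mathcal W_2(\mu,\gamma)/3$, so $\|\nabla F\|_\mu\le3G/2$. Put $W=\mathcal W_2(\mu,\rho)$. We may assume $W\le G$. Taylor's formula along an optimal coupling yields
$$\Delta\le\int F\,d\rho-\int F\,d\mu\le\tfrac32GW+\tfrac16W^2\le2GW.\qquad\square$$

**Normalization.** In the next three proofs, set
$$a=M-\beta/4,\qquad b=\frac\beta{4a}\le\frac13,\qquad \tilde h=ah\le\frac14,\qquad \lambda=q/\tilde h,$$
where $q\ge2$ is chosen in each proof. We construct $F$ with $\|\nabla^2F\|_{\rm op}\le b$ and take $V(x)=a|x|^2/2+F(\sqrt a\,x)$. The eigenvalues of $\nabla^2V$ lie in $[M-\beta/2,M]$. Hence a translate of $V$ belongs to $\mathcal V$, and all claims are invariant under translation.

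We work in the variable $y=\sqrt a\,x$, in which the step size is $\tilde h$. Wasserstein distances in $y$ are divided by $\sqrt a$ on returning to $x$. We will use
$$\frac b\lambda=\frac{\beta h}{4q},\qquad \frac{b\lambda^{-3/2}}{\sqrt a}=\frac\beta4\Big(\frac hq\Big)^{3/2}.\tag{A.1}$$

**Proof of Theorem 3.2.** Take $F(y)=(b/\lambda)\sum_{j=1}^d\sin(\sqrt\lambda\,y_j)$. Then
$$\int F\,d\gamma=0,\qquad G^2\ge\frac{b^2d}{2\lambda},\qquad \|\nabla^2F\|_F^2\le b^2d.$$
Thus Lemma 3.1 applies, and $\Delta\ge v/1168$ with $v=db^2/\lambda^2$. Suppose that a measure $\rho$ satisfies
$$\max_j\Big|\int e^{\mathrm i\sqrt\lambda\,y_j}d\rho\Big|\le10^{-4}\,\frac{\beta h}q.\tag{A.2}$$
Then $|\int F\,d\rho|\le4\cdot10^{-4}v\le\Delta/2$. By the lemma and (A.1), the Wasserstein distance in the original units is at least
$$c\beta\sqrt d\,(h/q)^{3/2}.\tag{A.3}$$
For $\rho\in\mathcal G_{\tilde h}$, the left side of (A.2) is at most $e^{-q}$. Since $\beta h=e^{-\ell}$, condition (A.2) holds for $q=C_*\ell$ with a large universal $C_*$. This proves the first bound.

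Under $\mu$, and under each Gaussian component of $\rho$, the function $F$ is a sum of $d$ independent terms in $[-b/\lambda,b/\lambda]$. Its mean is at most $-3\Delta/2$ under $\mu$ and at least $-\Delta/2$ under each component. Hoeffding's lemma and the variational formula for relative entropy give
$$\mathrm{KL}(\mu|\rho)\ge\sup_{t>0}\Big(-t\int F\,d\mu-\log\int e^{-tF}d\rho\Big)\ge\sup_{t>0}\Big(t\Delta-\frac{t^2v}2\Big)\ge cv.$$
By Hoeffding's inequality, both $\rho(F\le-\Delta)$ and $\mu(F>-\Delta)$ are at most $e^{-\Delta^2/(8v)}\le e^{-cv}$. Finally, $v=d(\beta h/(4q))^2$. $\square$

**Proof of Theorem 3.3.** Use the same $F$, now with $q=C_*\log(e\Lambda/\beta)$. Rescaling does not change the Lipschitz constants of the blocks. It suffices to verify (A.2), and we do so for the first coordinate.

Put $\omega=\sqrt\lambda$ and $k=\lceil\ell\rceil$. Let $L_j=(1+\Lambda h)^j-1$, so that $L_0=0$ and $L_j\le2^j\Lambda h$. We claim that for $0\le j\le k$ there is a real $L_j$-Lipschitz function $f_j$ with
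$$\Big|\mathbb E\big[e^{\mathrm i\omega (Y_K)_1}\,\big|\,Y_{K-j}=y\big]-e^{-jq}e^{\mathrm i\omega(y_1+f_j(y))}\Big|\le\sqrt{2q}\sum_{l<j}e^{-lq}L_l.$$
Start with $f_0=0$. Given $f_j$, let $y'=y+\psi_{K-j}(y)$ and $\xi\sim\Gamma_{\tilde h}$, and set
$$f_{j+1}(y)=\psi_{K-j}(y)_1+\mathbb Ef_j(y'+\xi).$$
Its Lipschitz constant is at most $\Lambda h+(1+\Lambda h)L_j=L_{j+1}$. By the Gaussian Poincaré inequality, replacing $f_j(y'+\xi)$ by its mean changes $\mathbb Ee^{\mathrm i\omega(y_1'+\xi_1+f_j(y'+\xi))}$ by at most $\omega L_j\sqrt{2\tilde h}=\sqrt{2q}\,L_j$. Since $\mathbb Ee^{\mathrm i\omega\xi_1}=e^{-q}$, the claim follows by induction.

Taking $j=k$ and using $kq\ge\ell+q-1$, we obtain
$$\big|\mathbb Ee^{\mathrm i\omega(Y_K)_1}\big|\le e^{-kq}+3\sqrt{2q}\,\Lambda h\,e^{-q}\le\beta h\,e^{-q}\big(e+3\sqrt{2q}\,\Lambda/\beta\big).$$
For large $C_*$ this gives (A.2), and hence (A.3). $\square$

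**Proof of Theorem 3.4.** *A random eigenfunction.* In this proof $n$ denotes a block length, chosen below. With independent standard Gaussians $\zeta_\epsilon,\zeta'_\epsilon$, define on $\mathbb R^n$
$$H(y)=2^{-n/2}\sum_{\epsilon\in\{\pm1\}^n}\big(\zeta_\epsilon\cos\langle\epsilon,y\rangle+\zeta'_\epsilon\sin\langle\epsilon,y\rangle\big).$$
This function is $2\pi$-periodic in each variable, and $\operatorname{tr}\nabla^2H=-nH$.

For $j\ge2$, consider the Gaussian process $\partial_v^jH(y)$ on $[0,2\pi]^n\times\mathbb S^{n-1}$. Its canonical distance is
$$\big\|\langle\epsilon,v\rangle^je^{\mathrm i\langle\epsilon,y\rangle}-\langle\epsilon,v'\rangle^je^{\mathrm i\langle\epsilon,y'\rangle}\big\|_2,$$
where $\epsilon$ is uniform on $\{\pm1\}^n$. Hölder's inequality and Khintchine's inequality $\|\langle\epsilon,v\rangle\|_p\le\sqrt p\,|v|$ bound this distance by
$$(Cj)^{j/2}\min\{1,\ |y-y'|+|v-v'|\}.$$
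They also bound the standard deviation by $(Cj)^{j/2}$. For $r\le1$, the index set has an $r$-net of size $(C\sqrt n/r)^{2n}$. Dudley's entropy bound [18] therefore gives $\mathbb E\sup|\partial_v^jH|\le(Cj)^{j/2}\sqrt{n\log2n}$.

Apply Markov's inequality with failure probabilities $2^{-j}/36$. With probability at least $35/36$,
$$\sup_{y,\ |v|=1}|\partial_v^jH(y)|\le(C_1j)^{j/2}\sqrt{n\log2n}\qquad\text{for all }j\ge2,\tag{A.4}$$
where $C_1\ge1$ is universal.

Now set $q=C_*\ell$, $n=\lceil4C_1\lambda\rceil$ and $\omega=\sqrt{\lambda/n}$. Then $n\le C\ell/(Mh)\le d$. Consider
$$I_1=\int|(\nabla H)(\omega y)|^2d\gamma(y),\qquad I_2=\int\|(\nabla^2H)(\omega y)\|_F^2\,d\gamma(y).$$
At each point, $\nabla H$ is a standard Gaussian vector. Thus $\mathbb EI_1=n$ and $\mathbb EI_1^2\le3n^2$, and the Paley–Zygmund inequality gives $\mathbb P(I_1\ge n/2)\ge1/12$. Also $\mathbb EI_2=n^2$, so $\mathbb P(I_2>36n^2)\le1/36$. We may therefore fix $H$ satisfying (A.4), $I_1\ge n/2$ and $I_2\le36n^2$.

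*The potential.* Take $\lfloor d/n\rfloor$ disjoint groups $y^{(i)}$ of $n$ coordinates, and put
$$F(y)=\alpha\sum_iH(\omega y^{(i)}),\qquad \alpha=\frac b{2C_1\omega^2\sqrt{n\log2n}}.$$
For a unit vector $v$ and $j\ge2$ we have $\sum_i|v^{(i)}|^j\le1$. Since $C_1\omega^2\le1/4$, (A.4) gives
$$|\partial_v^jF|\le b\,\frac j2\,(C_1j\omega^2)^{(j-2)/2}\le b\,j^{(j-2)/2}.$$
This yields $\|\nabla^2F\|_{\rm op}\le b$ and the stated bounds on $V$. The bounds on $I_1$ and $I_2$ give
$$\int\|\nabla^2F\|_F^2\,d\gamma\le72\lambda G^2,\qquad G^2\ge\frac{d\alpha^2\omega^2}4=\frac{db^2}{16C_1^2\lambda\log2n}.$$

*Separation.* We have $\operatorname{tr}\nabla^2F=-\lambda F$. Hence $\|F\|_\infty\le db/\lambda$ and $F*\Gamma_{\tilde h}=e^{-q}F$. It follows that $|\int F\,d\rho|\le e^{-q}db/\lambda$ for all $\rho\in\mathcal G_{\tilde h}$, including $\rho=\gamma$.

This is at most $\Delta/2$ provided $qe^{-q}\log2n\le ce^{-\ell}$. Since $\tilde h\ge3\beta h/4$, we have $n\le Cqe^\ell$, so the condition holds for a large universal $C_*$. Lemma 3.1 and (A.1) give the lower bound $c\,\mathcal E_h/\sqrt{\log2n}$, and $\log2n\le C\ell$. $\square$

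### A.2 Dimension-free deconvolution

**Proof of Lemma 4.1.** We extend the centered displacement to a vector field that preserves $\mu\otimes\gamma$, and follow its flow.

Mollifying in $x$ preserves the hypotheses and changes $D$ uniformly little. We may therefore assume that $D$ is smooth in $x$ with bounded first and second derivatives. Let $\bar D=D-e$. It is $2\delta$-Lipschitz in $x$ and $\delta\sigma$-Lipschitz in $z$. Moreover,
$$\mathbb E|\bar D|^2\le\delta^2\sigma^2d,\qquad \mathbb E\|\nabla_x\bar D\|_F^2\le\mathbb E\|\nabla_xD\|_F^2\le\delta^2d.$$
The first bound is the Gaussian Poincaré inequality. The second holds because centering reduces second moments.

Put $R=\operatorname{div}_x\bar D-\langle\bar D,\nabla V\rangle$. Two integrations by parts in $x$ give
$$\mathbb ER^2=\mathbb E\big[\operatorname{tr}\big((\nabla_x\bar D)^2\big)+\langle\bar D,\nabla^2V\,\bar D\rangle\big]\le2\delta^2d.$$
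For each $x$, the function $R(x,\cdot)$ has Gaussian mean zero. Solve $(-\Delta_z+z\cdot\nabla_z)U=R$ by Hermite expansion, and let $w=\nabla_zU$. The Gaussian spectral gap gives $\mathbb E|w|^2\le\mathbb ER^2$. Every test function $f$ satisfies
$$\mathbb E\big[\langle\nabla_xf,\bar D\rangle+\langle\nabla_zf,w\rangle\big]=-\mathbb E[fR]+\mathbb E[fR]=0.$$
So the constant curve $\mu\otimes\gamma$ solves the continuity equation with the square-integrable velocity $(\bar D,w)$.

The superposition principle [2, Theorem 8.2.1] represents any such solution as the time marginals of a random absolutely continuous integral curve of the velocity. We obtain $(X_r,Z_r)_{0\le r\le1}$ with law $\mu\otimes\gamma$ at each time and with derivative $(\bar D,w)(X_r,Z_r)$. In particular,
$$\|X_r-X_0\|_2\le r\delta\sigma\sqrt d,\qquad \|Z_r-Z_0\|_2\le r\delta\sqrt{2d}.$$
The vectors $X_1+e(X_1)$ and $X_0+D(X_0,Z_0)$ couple the two laws in the statement. Their difference is
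$$\int_0^1\big[\bar D(X_r,Z_r)-\bar D(X_0,Z_0)\big]dr+e(X_1)-e(X_0).$$
Its $L^2$ norm is at most $(1+2^{-1/2}+1)\,\delta^2\sigma\sqrt d$. $\square$

**Proof of Proposition 4.2.** For the stationary diffusion, variation of constants gives
$$X_T=\theta X_0-\int_0^Te^{-m(T-r)}g(X_r)\,dr+\xi,\qquad \xi=\sqrt2\int_0^Te^{-m(T-r)}dB_r.$$
By the choice of $T$, the vector $\xi$ has law $\Gamma_h$. It is independent of $X_0$. Hence $\nu_u*\Gamma_h$ is the law of
$$X_T+\theta u(X_0)+\int_0^Te^{-m(T-r)}g(X_r)\,dr.$$
By time reversal, it is also the law of $X_0+D(X_0,B)$, where
$$D(x,B)=\theta u(X_T^x)+\int_0^Te^{-mr}g(X_r^x)\,dr.$$
We have $\mathbb ED(x,B)=e_u(x)$. Put $\delta=\mathrm{Lip}(u)+\beta T$. By Section 2.2, $D$ is $\delta$-Lipschitz in $x$ and $\delta\sqrt{2T}$-Lipschitz under Cameron–Martin shifts of $B$.

Condition $D$ on $X_0$ and on the first $j$ coefficients of $B$ in an orthonormal basis of the Cameron–Martin space. This preserves the mean and both Lipschitz bounds. Lemma 4.1 applies with $\sigma^2=2T\le4h\le1/M$. The conditional expectations converge to $D$ in $L^2$ as $j\to\infty$, which proves the claim. $\square$

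**Proof of Proposition 4.3.** Since $\chi(1)=1$, we have $\sum_jp_j=1$. Expanding the powers of $1-y$ gives
$$\sum_j|p_j|\le\sum_{k\ge n}\binom{2n}k2^{2n-k}\le8^n\le8e^{5\ell/12}.\tag{A.5}$$
Consequently
$$\mathrm{Lip}(u)+\beta T\le4\cdot8^n\beta T\le64(\beta h)^{7/12}.$$
This proves the Lipschitz bound. It also bounds the remainder in Proposition 4.2 by $C\beta\sqrt d\,h^{3/2}e^{-\ell/6}\le C\mathcal E_h$.

It remains to bound $\|e_u+tg\|_\mu$. Write $y=e^{-s\lambda}$, so that $e^{-T\lambda}=y^n$. Then $e_u+tg=f(\mathcal A)g$, where
$$f(\lambda)=y^n\sum_jp_j\Big(\frac{1-y^j}\lambda-ty^j\Big)+\frac{1-y^n}\lambda+t=\big(1-\chi(y)\big)\Big(\frac1\lambda+t\Big).$$
If $W$ is binomial with parameters $2n$ and $1-y$, then
$$1-\chi(y)=\mathbb P(W\ge n+1)\le\frac{\mathbb E\,W(W-1)}{n(n+1)}\le4(1-y)^2.$$
Thus $0\le1-\chi(y)\le\min\{1,(2s\lambda)^2\}$. Since $t\le2s$, this gives $|f(\lambda)|\le2(2s)^{3/2}\sqrt\lambda$. By (2.3),
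$$\|e_u+tg\|_\mu\le8\beta\sqrt d\,s^{3/2}\le C\mathcal E_h.\qquad\square$$

**Proof of Theorem 4.4.** *Part 1.* Take $u$ from (4.1) with $t=0$, and let $\pi=\nu_u*\Gamma_h$. Then $\mathcal W_2(\mu,\pi)\le C\mathcal E_h$. As $\pi$ has a density, there is a Borel map $\Phi$ with $\Phi_\sharp\pi=\nu_u$, for example the Brenier map. The chain with block $\Phi-\mathrm{id}$ leaves $\pi$ invariant.

The measure $\nu_u$ satisfies $\mathrm{LSI}(\theta^2/m')$, and $\theta^2/m'\le1/m'-2h$. Hence $\pi$ satisfies $\mathrm{LSI}(1/m')$. By (2.1) and the data-processing inequality,
$$\mathrm{KL}\big((\Phi_\sharp\rho)*\Gamma_h\,\big|\,\pi\big)\le(1-2m'h)\,\mathrm{KL}(\Phi_\sharp\rho\,|\,\nu_u)\le(1-2m'h)\,\mathrm{KL}(\rho|\pi).$$
Iterate and apply Talagrand's inequality. By Jensen's inequality, the negative log-density of $\pi$ grows at most quadratically. This gives the finiteness claim.

*Part 2.* Take $t=(e^{ms}-1)/m$, which lies in $[s,2s]$. Proposition 4.3 provides a coupling of $X_0\sim\mu$ with a vector $Y$ whose law is in $\mathcal G_h$, such that $\|X_0-tg(X_0)-Y\|_2\le C\mathcal E_h$. Thus $v=(X_0-Y)/t$ satisfies
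$$\|v-g(X_0)\|_2\le C\beta\sqrt{sd}.$$
Let $B$ be independent of $(X_0,Y)$. Compare the Langevin diffusion $X_r$ with
$$dX'_r=-(mX'_r+v)\,dr+\sqrt2\,dB_r,\qquad X_0'=X_0.$$
The endpoint $X'_s$ equals $e^{-ms}Y$ plus an independent Gaussian of variance $(1-e^{-2ms})/m$. Its law $\rho$ lies in $\mathcal G_h$, because
$$2he^{-2ms}+(1-e^{-2ms})/m\ge2h.$$
Apply Girsanov's theorem conditionally on $(X_0,Y)$, and then the data-processing inequality and (2.2):
$$\mathrm{KL}(\mu|\rho)\le\frac14\int_0^s\|g(X_r)-v\|_2^2\,dr\le Cd\beta^2s^2.\qquad\square$$

### A.3 Realization by ReLU networks

**Proof of Lemma 5.1.** Put $\eta=t_0/J$. Let $E_r(x)$ be iterate number $\lfloor r/\eta\rfloor$ of LMC with step $\eta$, started at $x$ and driven by $B$. The map $\mathrm{id}-\eta\nabla V$ is $1$-Lipschitz, which gives both Lipschitz claims.

Compare $E_r(X_0)$ with the stationary diffusion. By (2.2), each step adds at most $M\eta\sqrt{2\eta d}$ to the $L^2$ error. Therefore
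$$\|E_r(X_0)-X_r\|_2\le2\sqrt{2\eta d},\qquad \|E_r(X_0)-X_0\|_2\le3\sqrt{2t_0d}.$$
Let $E^1,\dots,E^J$ be independent copies of $E$. The first estimate bounds the bias of $\hat w$, and the second bounds the variance of each summand. Together they give
$$\mathbb E\|\hat w-w\|_\mu^2\le C\beta^2\|k\|_{L^1}^2\,t_0d/J.$$
By the inequalities of Gronwall and Doob, $R_i=\max_r|E_r^i(0)|$ has mean at most $C\sqrt{t_0d}$. By Markov's inequality, we can fix the Brownian paths so that the stated $L^2$ bound holds and $J^{-1}\sum_iR_i\le C\sqrt{d/m}$.

Define $\tilde w$ by replacing $-\nabla V$ with $\phi$ everywhere, including inside $g$. Along path $i$, the distance $a_j$ between the two $j$-th iterates satisfies
$$a_{j+1}\le(1+\eta\varepsilon_0)a_j+\eta\varepsilon_0(1+|x|+R_i),\qquad a_0=0.$$
Hence $a_j\le Ct_0\varepsilon_0(1+|x|+R_i)$. Each value of $g$ then changes by at most $C\varepsilon_0(1+|x|+R_i)$, and averaging gives the pointwise bound.

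Each path uses $J$ copies of $\phi$. The current point and the running sums are carried by $O(d)$ identity channels. The rules for composing ReLU networks [16] give the parameter count. $\square$

**Proof of Theorem 5.2.** *The block.* Set $\tau=16\kappa T$ and
$$u=-\frac T\tau\int_0^\tau S_rg\,dr,\qquad \pi=(\mathrm{id}+e_u)_\sharp\mu,\qquad w=u-e_u.$$
We have $e_u=f(\mathcal A)g$ with
$$f(\lambda)=\int_0^Te^{-r\lambda}dr-\frac T\tau\int_T^{T+\tau}e^{-r\lambda}dr.$$
Both terms lie in $[Te^{-2\tau\lambda},T]$, so $|f(\lambda)|\le T\sqrt{2\tau\lambda}$. By (2.3),
$$\mathcal W_2(\mu,\pi)\le\|e_u\|_\mu\le2\beta T\sqrt{\tau d}.\tag{A.6}$$
The semigroup property gives $w=\int_0^{2\tau}k(r)S_rg\,dr$, where
$$k=-\mathbf 1_{[0,T]}+k_1,\qquad k_1=-\frac T\tau\big(\mathbf 1_{[0,T]}-\mathbf 1_{[\tau,\tau+T]}\big),\qquad \|k_1\|_{L^1}=\frac T{8\kappa}.$$
Since $2M\tau\le1$, Lemma 5.1 applies. Take $J=\lceil(Mh)^{-2}\rceil$, and put $\hat\Phi=\theta(\mathrm{id}+\hat w)$ and $\tilde\Phi=\theta(\mathrm{id}+\tilde w)$. The ReLU block is $\tilde\Phi-\mathrm{id}$, and it has the stated size. The Lipschitz block is $\hat\Phi-\mathrm{id}$. Its constant is at most $mT+2\beta T\le4Mh$, because $\mathrm{Lip}(\hat w)\le2\beta T$.

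*Contraction.* Let $z=x-x'$. Since $g$ is monotone and $E^i_r-\mathrm{id}$ is $Mr$-Lipschitz,
$$\langle g(E^i_rx)-g(E^i_rx'),z\rangle\ge-\beta Mr|z|^2.$$
Bounding the contribution of $k_1$ in absolute value, we get
$$\langle\hat w(x)-\hat w(x'),z\rangle\le(M^2T^2+mT/8)|z|^2.$$
Hence $\mathrm{Lip}(\mathrm{id}+\hat w)^2\le1+mT/4+6M^2T^2\le1+mT/2$. It follows that $\mathrm{Lip}(\hat\Phi)\le e^{-3mT/4}\le1-mh/2$.

*One step from $\pi$.* For $X\sim\mu$,
$$\hat\Phi(X+e_u(X))-\theta(X+u(X))=\theta\big[\hat w(X+e_u(X))-w(X)\big].$$
The $L^2$ norm of this vector is at most $2\beta T\|e_u\|_\mu+\|\hat w-w\|_\mu$. Combine this with (A.6), Lemma 5.1 and Proposition 4.2, in which $\mathrm{Lip}(u)\le\beta T$. The result is
$$\mathcal W_2\big((\hat\Phi_\sharp\pi)*\Gamma_h,\ \pi\big)\le C\sqrt\kappa\,\beta M\sqrt d\,h^{5/2}.$$

*Iteration.* Let $W_j=\mathcal W_2(\mathrm{law}(Y_j),\pi)$. By (2.2) and (A.6), $\|Y_j\|_2\le W_j+2\sqrt{d/m}$. The pointwise bound of Lemma 5.1 now gives
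$$W_{j+1}\le\Big(1-\frac{mh}2+C\varepsilon_0h\Big)W_j+C\sqrt\kappa\,\beta M\sqrt d\,h^{5/2}+C\varepsilon_0h\big(1+\sqrt{d/m}\big).$$
For $\varepsilon_0\le cm$, the first factor is at most $1-mh/4$. Sum the recursion and use (A.6). For $\hat\Phi$, the same argument applies with $\varepsilon_0=0$. $\square$

**Proof of Theorem 5.3.** Put $h'=h/(16\kappa\ell)\le m/(64M^2)$ and $R=\sqrt{h/h'}$. Let $\tilde\Phi$ be the update map of Theorem 5.2 for the step size $h'$. Use $x\mapsto R\tilde\Phi(x)$ as the first update and $y\mapsto R\tilde\Phi(y/R)$ as the next $K-2$.

Then $Y_{K-1}/R$ is the output of $K-1$ steps of the chain with step size $h'$. Its Wasserstein distance $W$ from $\mu$ is bounded by Theorem 5.2, whose middle term is now at most $C\mathcal E_h$.

Take $u$ from (4.1) with $t=0$. By (A.5), it has the form required in Lemma 5.1, with
$$t_0=T,\qquad \|k\|_{L^1}\le16he^{5\ell/12}\le16/\beta.$$
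For $J=\lceil e^\ell\rceil$ we obtain $\mathrm{Lip}(\hat u)\le16$ and
$$\|\hat u-u\|_\mu\le C\beta\sqrt d\,h^{3/2}e^{-\ell/12}\le C\mathcal E_h.$$
Use $y\mapsto\theta(\mathrm{id}+\tilde u)(y/R)$ as the last update. Proposition 4.3 and Lemma 5.1 give
$$\mathcal W_2(\mu,\mu^\Psi)\le C\mathcal E_h+17W+C\frac{\varepsilon_0}\beta\big(1+\sqrt{d/m}+W\big).$$
Inserting the bound on $W$ proves the claim. The parameter counts follow from Theorem 5.2 and Lemma 5.1. $\square$

**Proof of Corollary 5.4.** In this proof, constants may depend on $m$ and $M$.

*Lower bound.* Set $h_*=CQ^{-1/3}\log Q$. If $C$ and then $Q$ are large, Theorem 3.2 provides a target at distance more than $\varepsilon$ from $\mathcal G_{h_*}$. A network with error at most $\varepsilon$ must therefore have $h<h_*$.

By (2.2), its output satisfies $|\mathbb EY_K|\le\sqrt{d/m}+\varepsilon\le2\sqrt{d/m}$. Tameness gives
$$\sqrt{d/m}\le|\mathbb EY_K-\mathbb EY_0|\le KBh\sqrt d.$$
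Hence $K\ge1/(B\sqrt m\,h_*)$.

*Upper bound.* Apply Theorem 5.2 with $h=cQ^{-1/3}$ and $K=\lceil Ch^{-1}\log Q\rceil$. Use either the Lipschitz block or, under Assumption 1.2 with $\varepsilon_0\le cQ^{-1/2}$, the ReLU block. The error is at most $\varepsilon$, and $\|Y_k\|_2\le C\sqrt d$ for all $k$.

The block $\hat\Phi-\mathrm{id}$ is $4Mh$-Lipschitz and has $L^2(\mu)$ norm at most $Ch\sqrt d$. Together with the pointwise bound of Lemma 5.1, this shows that either network is $B_0(m,M)$-tame. $\square$
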